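# The Complexity of Reasoning about Spatial Congruence with Costs, and a Faster Algorithm for MC-4

Claude

*Autonomous unpublished manuscript*

## Abstract

The algebra MC-4 compares plane regions according to whether one can be moved rigidly into another. Cristani showed that its satisfiability problem is NP-complete and that it has three maximal tractable subclasses. Kompatscher and Pham later classified the corresponding hard constraints of every arity.

We extend the classification to optimisation. Fix any finite set of cost functions, of any arity, whose values are rational or infinite and depend only on the MC-4 relations among their arguments. We prove that deciding whether a sum of these functions can meet a given threshold is either polynomial or NP-complete. The boundary is explicit, apart from one family that coincides with the already classified valued problems of linear time. For binary cost functions there are four tractable classes.

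We also give a deterministic algorithm that decides ordinary MC-4 networks (binary, without costs) on $n$ variables in time and space $O((n/2^{\varepsilon\sqrt{\log n}})^n)$, for a constant $\varepsilon>0$. The best previous time bound was of the form $(cn/\log n)^n$.

## 1. Introduction

Many questions about spatial objects concern whether one object fits into another, wherever the two happen to lie. Cristani (1999) introduced the algebra MC-4 for such questions. Its four basic relations say that a region is congruent to another ($\mathsf{CG}$), is congruent to a proper part of it ($\mathsf{CGPP}$), has a proper part congruent to it ($\mathsf{CGPP}^{-1}$), or none of these ($\mathsf{CNO}$). His main theorem is that a subclass of MC-4 is tractable if it lies in one of three subalgebras, $M_{72}$, $M_{99}$ and $M_{81}$, and is NP-complete otherwise.

That theorem treats every constraint as mandatory. Design problems also involve preferences.

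**Example 1**

A workshop designs flat components and the recesses that hold them. Some components must fit certain recesses, and some must not. Such requirements belong to $M_{99}$.

Suppose that we add a penalty for each listed fit that would permit an assembly mistake. Our results show that an optimal design can still be found in polynomial time. If we instead reward listed fits, so that components can be reused, the problem becomes NP-complete. The mandatory constraints are the same in both cases, so a classification of satisfiability cannot distinguish them.

□

The present paper has two results.

1. We classify every finite language of MC-4 cost functions, with hard and soft constraints of any arity (Theorem 2). For binary languages, the three tractable classes of Cristani become four (Theorem 3). His theorem is the case of binary functions with costs $0$ and $\infty$.

2. We lower the upper bound for the satisfiability problem of the full algebra, and hence of every intractable subclass, to $n^n2^{-\Omega(n\sqrt{\log n})}$ (Theorem 4). This is smaller than $(n/\log^C n)^n$ for every constant $C$ and all large $n$.

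Section 2 reviews earlier work. Section 3 defines the problems and states the classification results that we use. Section 4 proves our classification, Section 5 presents the algorithm, and Section 6 concludes.

## 2. Previous Work

MC-4 has the same structure as the point algebra for partially ordered time, studied by Anger, Mitra and Rodriguez (1999). Broxvall and Jonsson (2003) classified that algebra and its extensions by disjunctions. Kompatscher and Pham (2017) classified all finite languages of relations definable in the random partial order. To our knowledge, theirs is the strongest previous extension of Cristani's theorem. It concerns hard constraints only.

For linear orders, hard constraints were classified by Bodirsky and Kára (2010), and cost functions by Bodirsky, Bonnet and Semanišinová (2024). Our classification relates to these works as follows.

- We use the classifications of hard constraints as tools, and we invoke the valued temporal dichotomy for one family of languages.
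- The strategy of applying a classification of hard constraints to sets of optimal solutions is that of Bodirsky, Bonnet and Semanišinová. Cut and feedback problems are standard sources of hardness in their setting too.
- The new part is the treatment of costs in the presence of incomparable elements. This includes a condition on individual cost functions that identifies the languages to be passed to the temporal classification.

On the algorithmic side, enumerating ordered partitions solves MC-4 in time $O^*((0.368n)^n)$ (Jonsson, Lagerkvist, & Osipov, 2021), where $O^*$ hides polynomial factors. Eriksson and Lagerkvist (2023) obtained $O^*((0.2601n)^n)$. Lagerkvist, Groven and Eriksson (2026) obtained $O^*((cn/\log n)^n)$ for RCC-8, and MC-4 networks translate into RCC-8 networks on the same variables.

Our algorithm shares with these works the observation that a suitable ordering of the variables determines a solution. It also uses the split-and-list reduction to orthogonal vectors of Williams (2005), and the algorithm for that problem of Abboud, Williams and Yu (2015), as derandomised by Chan and Williams (2016). A direct reduction gives vectors of dimension about $n^2$, for which the saving is only $2^{O(n)}$. Our contribution is to show that either a solution can be found among few orderings, or the dimension can be reduced to $n^{1+o(1)}$.

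## 3. The Spatial Algebra MC-4 with Costs

A *region* is a nonempty compact subset of the plane that is the closure of its interior. Write $x\le y$ if a roto-translation takes $x$ into $y$. This is a preorder. A compact set is not isometric to a proper subset of itself, so the basic relations are as follows.

| Basic relation | Meaning | Notation |
|---|---|---|
| $\mathsf{CG}$ | $x\le y$ and $y\le x$ | $x\equiv y$ |
| $\mathsf{CGPP}$ | $x\le y$ and $y\not\le x$ | $x<y$ |
| $\mathsf{CGPP}^{-1}$ | $x\not\le y$ and $y\le x$ | $x>y$ |
| $\mathsf{CNO}$ | $x\not\le y$ and $y\not\le x$ | $x\parallel y$ |

A *scenario* is a preorder on a finite set of variables, viewed as a set of ordered pairs. Its *classes* are those of $\equiv$. The *type* of a pair is its basic relation.

**Lemma 1** *Every scenario is realised by convex polygons.*

**Proof**
On the unit circle choose the vertices of an acute triangle and one further point $p_u$ for each variable $u$. Choose them generically, so that different ordered pairs of distinct points subtend different oriented angles at the centre. Let $K_v$ be the convex hull of the triangle and the points $p_u$ with $u\le v$. If $u\le v$, then $K_u\subseteq K_v$.

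Conversely, let a roto-translation take $K_u$ into $K_v$. The unit disc is the only disc of radius one containing the triangle, so the motion is a rotation about the centre. It takes vertices of $K_u$ to vertices of $K_v$. By the choice of angles it is the identity. Hence $p_u$ is a vertex of $K_v$, and $u\le v$.

□

We may therefore work with scenarios throughout. A scenario is *total* if it has no pair of type $\mathsf{CNO}$, and *flat* if it is an equivalence relation. A *linear extension* of $P$ is a total scenario that contains $P$ and has the same classes. We write $E(P)$ for the flat scenario with the classes of $P$. The *constant* scenario has a single class.

A *cost function* of arity $k$ maps the scenarios on $k$ argument positions to $\mathbb Q\cup\{\infty\}$. A scenario of finite cost is *feasible*. A *language* $\Gamma$ is a finite set of cost functions. An instance of VSAT($\Gamma$) consists of a rational threshold and a sum of functions from $\Gamma$ applied to tuples of variables, with repetitions allowed. The question is whether some scenario costs at most the threshold. This problem is in NP.

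A *relation* is a set of scenarios, identified with the function that is $0$ on the set and $\infty$ elsewhere. The sixteen binary relations form MC-4, whose satisfiability problem is denoted MSAT(MC-4).

We need three operations on scenarios, which we call *meets*. Each has its own kind of *facts*.

| Meet | Pairs $(x,y)$ in the result | Facts |
|---|---|---|
| $P\cap Q$ | $x\le y$ in both | $x\le y$ |
| $P\sqcap Q$ | $x\equiv y$ in both, or $x<y$ in both | $x\equiv y$ and $x<y$ |
| $P\boxtimes Q$ | $x\equiv y$ in both | $x\equiv y$ |

In each case the facts true in the meet are exactly those true in both operands, and the meet is the smallest scenario satisfying them.

A function is *expressible* from $\Gamma$ if it can be obtained from $\Gamma$ and the relation $\mathsf{CG}$ by repeatedly doing the following:

- forming sums, with identification of variables allowed;
- minimising over some of the variables;
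- adding a rational constant or multiplying by a positive one;
- passing to the relation of feasible scenarios, or of optimal feasible scenarios.

We write $\Delta(\Gamma)$ for the set of expressible relations. It is *closed*, meaning that it contains $\mathsf{CG}$ and is closed under conjunction and existential quantification. A closed set is *trivial* if each of its nonempty relations contains the constant scenario. It is *hard* if some finite subset has an NP-hard satisfiability problem.

These definitions also apply when only total scenarios, or only flat scenarios, are admitted. The three settings describe the orbits of tuples in the random partial order, in $(\mathbb Q,<)$, and in $(\mathbb Q,=)$. The random partial order is the countable homogeneous order containing every finite one. We quote four known results in this terminology.

**Proposition 1** (Bodirsky, Semanišinová, & Lutz, 2024; see Lemma 4 of Bodirsky, Bonnet, & Semanišinová, 2024) *In each of the three settings, if all functions of a language $\Gamma'$ are expressible from $\Gamma$, then* VSAT($\Gamma'$) *reduces to* VSAT($\Gamma$) *in polynomial time.*

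**Proposition 2** (Kompatscher & Pham, 2017) *A closed set $\Delta$ is trivial, or hard, or has one of the following properties.*

*(a) It contains $\mathsf{CGPP}$ and $\mathsf{CNO}$, and either all its relations are closed under $\cap$ or all are closed under $\sqcap$.*

*(b) As a structure on the random partial order, it has an endomorphism that preserves $<$ and whose image is a chain.*

*(c) As such a structure, it has an endomorphism that preserves $\parallel$ and whose image is an antichain.*

This combines Proposition 21 of their arXiv version with their analysis of model-complete cores. Our $\cap$ and $\sqcap$ describe the action of their operations $e_\le$ and $e_<$.

**Proposition 3** (Bodirsky & Kára, 2008, 2010)

*(a) A closed set over total scenarios is trivial, or hard, or contains $\mathsf{CGPP}$, or is symmetric. Symmetric means that membership in each relation depends only on the partition into classes.*

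*(b) A closed set over flat scenarios is trivial, or hard, or has all its relations closed under $\cap$.*

**Proposition 4** (Bodirsky, Bonnet, & Semanišinová, 2024) *For every language over total scenarios,* VSAT *is polynomial or NP-complete.*

## 4. Tractable Cost Languages over MC-4

The classification is governed by three conditions. A language $\Gamma$ is

- *CG-optimal* if every $f\in\Gamma$ attains its minimum at the constant scenario;
- *$*$-monotone*, for a meet $*$, if $f(P*Q)\le\min(f(P),f(Q))$ for every $f\in\Gamma$ and all $P,Q$ feasible for $f$;
- *linearisable* if $f(L)\le f(P)$ for every $f\in\Gamma$, every $P$, and every linear extension $L$ of $P$.

Each condition can be checked from the tables of the cost functions. We first treat tractability, and then the three cases of Proposition 2.

### 4.1 CG-optimal and Monotone Languages

For a CG-optimal language, the constant scenario is optimal in every instance. For a monotone language we compute a least feasible scenario by Horn-style propagation.

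> ALGORITHM MEET-OPTIMUM
>
> **INPUT:** An instance over a $*$-monotone language.
>
> **OUTPUT:** An optimal scenario, or "infeasible".
>
> 1. Let $F$ be the empty set of facts for $*$.
> 2. Let $R$ be the smallest preorder containing the pairs required by $F$. A fact $x\le y$ or $x<y$ requires $(x,y)$, and $x\equiv y$ requires both directions. If a fact of $F$ fails in $R$, return "infeasible".
> 3. For each term, list its feasible scenarios that satisfy all facts induced by $R$ on its arguments. If the list is empty, return "infeasible". Otherwise add to $F$ the facts common to the list.
> 4. If $F$ has grown, go to Step 2. Otherwise return $R$.

**Theorem 1** *If $\Gamma$ is CG-optimal, or monotone for one of the three meets, then* VSAT($\Gamma$) *is polynomial.*

**Proof**
Only the monotone case needs an argument. With $n$ variables there are $O(n^2)$ facts, so the algorithm takes polynomial time.

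We show inductively that every feasible scenario $S$ of the instance satisfies $F$ and all facts of $R$. If $S$ satisfies $F$, then $R\subseteq S$, which takes care of the facts $x\le y$ and $x\equiv y$. For $\sqcap$, suppose that $x<y$ in $R$. A path of required pairs from $x$ to $y$ must use a strict fact, since otherwise it could be reversed. Hence $x<y$ in $S$. The restriction of $S$ therefore occurs in each list of Step 3, so $S$ satisfies the new facts. In particular, the answer "infeasible" is always correct.

When $R$ is returned, consider the meet of all scenarios in the list of a term, taking a lone member twice. It has the same facts as the scenario induced by $R$. The two are equal: for $\cap$ and $\sqcap$ the facts determine a scenario, and for $\boxtimes$ both scenarios are flat. By monotonicity, this scenario costs no more than any member of the list. Thus $R$ is feasible and optimal term by term.

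□

### 4.2 Languages that Express the Basic Relations

The next lemma turns closure of the sets of optimal solutions into an inequality between costs.

**Lemma 2** *If $\Delta=\Delta(\Gamma)$ has property (a) of Proposition 2, then $\Gamma$ is $\cap$-monotone or $\sqcap$-monotone.*

**Proof**
The relation $x\not\le y$ belongs to $\Delta$, since it is defined by $\exists z\,(z<x\wedge z\parallel y)$.

We first choose $*\in\{\cap,\sqcap\}$ so that the relations of $\Delta$ are closed under $*$ and the facts for $*$ are relations of $\Delta$. If all relations are closed under $\sqcap$, we take $\sqcap$.

Otherwise all are closed under $\cap$, and some relation contains scenarios $P,Q$ but not $P\sqcap Q$. Let $J\in\Delta$ consist of its members that satisfy all $\sqcap$-facts of $P\sqcap Q$. The least member of $J$ properly contains $P\sqcap Q$; let $(i,j)$ be an additional pair. Every member of $J$ has $i\le j$. Since $P,Q\in J$ and $(i,j)\notin P\sqcap Q$, one of $P,Q$ has $i\equiv j$ and the other has $i<j$. The projection of $J$ onto $(i,j)$ is therefore $\le$, and we take $\cap$.

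Suppose now that $f\in\Gamma$ has feasible scenarios $P,Q$ with $f(P)<f(R)$, where $R=P*Q$. The feasible scenarios of $f$ form a relation of $\Delta$, so $f(R)$ is finite. Among the scenarios that satisfy the facts of $R$ and cost less than $f(R)$, choose an inclusion-minimal one, $S$. Then $R\subsetneq S$.

Add to $f$, as hard constraints, the facts of $R$ and the constraints $u\not\le v$ for all $(u,v)\notin S$. Both $R$ and $S$ remain feasible. By minimality, every feasible scenario other than $S$ costs at least $f(R)$.

Choose $(i,j)\in S\setminus R$, and let $s$ and $r$ be its types in $S$ and $R$. Minimise over all other variables and subtract $f(S)$. This gives an expressible binary function $g$ and a number $\delta>0$ such that

$$g(s)=0,\qquad g(r)=\delta,\qquad g(t)\ge\delta\ \text{ for every type }t\ne s.$$

The pair $(s,r)$ is one of

$$(\mathsf{CG},\mathsf{CNO}),\qquad(\mathsf{CGPP},\mathsf{CNO}),\qquad(\mathsf{CG},\mathsf{CGPP}^{-1}).$$

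The last occurs only for $\cap$, because $S$ satisfies the facts of $R$.

Consider $g(x,y)+g(y,z)$ under the hard constraint $x\not\le z$. By transitivity the two pairs cannot both have type $s$, so the cost is at least $\delta$. There are feasible scenarios $T_1$ and $T_2$ in which the two pairs have types $(s,r)$ and $(r,s)$ respectively. When $s=\mathsf{CG}$, give $(x,z)$ type $r$. When $s=\mathsf{CGPP}$, let $x<y$, respectively $y<z$, be the only comparability.

Both $T_1$ and $T_2$ cost $\delta$ and are optimal. In $T_1*T_2$ both pairs have type $r$, so its cost is $2\delta$. The relation of optimal scenarios belongs to $\Delta$ but is not closed under $*$, a contradiction.

□

### 4.3 Languages that Collapse to Chains or Antichains

The first half of the next lemma rests on the known ordering property of finite partial orders (see Paoli, Trotter, & Walker, 1985). We include a proof.

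**Lemma 3** *In case (b) of Proposition 2, a relation of $\Delta$ that contains $P$ contains every linear extension of $P$. In case (c), it contains $E(P)$.*

**Proof**
For (b), let $p_1,\dots,p_k$ be the classes of $P$, listed along a linear extension. We construct a finite order $W_k$ with the following property. For every map $\gamma$ from $W_k$ to a chain that preserves $<$, some induced copy of the order on these classes satisfies $\gamma(p_1)<\dots<\gamma(p_k)$. Embedding $W_k$ in the random partial order and applying the endomorphism then proves the claim.

Let $W_1$ be a point. To form $W_k$, take two mutually incomparable copies of $W_{k-1}$. For each down-closed subset of their union, add a maximal point lying above exactly that subset.

Given $\gamma$, each copy of $W_{k-1}$ contains a correctly ordered copy of $p_1,\dots,p_{k-1}$. Choose the one in which $\gamma(p_{k-1})$ is no larger than in the other. For $p_k$, take the new point above the down-closure of its required predecessors and above the whole other copy of $W_{k-1}$. It has the required comparabilities, and $\gamma(p_k)>\gamma(p_{k-1})$.

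For (c), replace each of the $k$ classes by $k$ pairwise incomparable copies, and embed the result in the random partial order. The endomorphism is injective on each set of copies. We can thus choose one copy of each class so that their images are distinct. These images form an antichain and realise $E(P)$.

□

Let $\Delta=\Delta(\Gamma)$. Let $\mathcal K$ be the total scenarios in case (b), and the flat scenarios in case (c). Lemma 3 has two consequences.

(R1) The restrictions of the relations of $\Delta$ to $\mathcal K$ form a closed set $\Delta_{\mathcal K}$. Indeed, suppose that a witness to an existential formula induces a scenario of $\mathcal K$ on the free variables. It can be moved into $\mathcal K$ without changing that scenario. Moreover, nonempty relations have nonempty restrictions, so $\Delta_{\mathcal K}$ is trivial only if $\Delta$ is.

(R2) Every sum of expressible functions has the same minimum over $\mathcal K$ as over all scenarios, because its optimal scenarios form a relation of $\Delta$.

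By (R2) and Proposition 1, NP-hardness of VSAT($\Gamma$) can be proved over $\mathcal K$, starting from the restrictions of finitely many expressible functions.

If $\Delta$ is not trivial, then $\Delta_{\mathcal K}$ contains a nonempty binary relation without $\mathsf{CG}$. To see this, take a nonempty relation that omits the constant scenario, and a member with the fewest classes. Identify the variables within each class. In every member of the resulting relation the remaining variables are pairwise inequivalent, so we may project onto any two.

**Lemma 4** *Each of the following languages has an NP-hard* VSAT *problem.*

*(a) Over total or over flat scenarios: a nonempty binary relation $D$ without $\mathsf{CG}$, and a binary function $g$ with one finite value on all admitted types other than $\mathsf{CG}$ and a smaller value on $\mathsf{CG}$.*

*(b) Over total scenarios: the relation $<$, and a binary function $g$ with different finite values on $\mathsf{CGPP}$ and $\mathsf{CGPP}^{-1}$.*

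**Proof**
(a) Given a graph with terminals $t_1,t_2,t_3$, impose $D(t_i,t_j)$ for $i<j$ and put $g$ on each edge. The feasible partitions into classes are exactly those separating the terminals. The cost is an increasing affine function of the number of edges between classes. This is the three-terminal cut problem, which is NP-hard (Dahlhaus et al., 1994).

(b) We may assume that $g(\mathsf{CGPP})<g(\mathsf{CGPP}^{-1})=b$. The function $g'(x,y)=\min_{z<y}g(x,z)$ equals $b$ if $x\ge y$, and has a smaller constant value if $x<y$. Putting $g'$ on each arc of a digraph expresses minimum feedback arc set, which is NP-hard (Karp, 1972).

□

**Lemma 5** *If $\Delta(\Gamma)$ is nontrivial and has property (b), then $\Gamma$ is linearisable or* VSAT($\Gamma$) *is NP-hard.*

**Proof**
By Proposition 3(a), we may assume that $\Delta_{\mathcal K}$ contains $<$ or is symmetric. In the first case let $D$ be $<$. In the second, the observation before Lemma 4 gives $D=\{\mathsf{CGPP},\mathsf{CGPP}^{-1}\}\in\Delta_{\mathcal K}$. When we impose $D$ on arbitrary scenarios, we use a relation of $\Delta$ that restricts to it.

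Suppose that $f(L)>f(P)$ for some $f\in\Gamma$ and some linear extension $L$ of $P$. After identifying equivalent variables, we may assume that the classes of $P$ are singletons. Every linear extension of $P$ is feasible, by Lemma 3. Let $b>f(P)$ be their largest cost. Below, a *linear order* is a total scenario with singleton classes.

If $D$ is $<$, add to $f$ the constraints $D(u,v)$ for all $u<v$ in $P$. The cost of $P$ is unchanged, and the feasible linear orders are now exactly the linear extensions of $P$. These are connected by swaps of adjacent elements. If their costs are not all equal, then two of different cost differ by one swap, say of $x$ and $y$. Fixing the order of all other pairs by $<$ and minimising over the other variables gives Lemma 4(b). We may therefore assume that they all cost $b$.

In the symmetric case, consider the optimal scenarios of $f$ with $D$ imposed on all pairs. By (R2), their restriction to $\mathcal K$ is the set of cheapest linear orders. By symmetry this set contains all linear orders, so they all cost $b$.

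In both cases, (R2) gives a total scenario of cost at most $f(P)<b$. Among total scenarios of cost below $b$, choose $S$ with the most classes. It is not a linear order, so it has distinct variables $x\equiv y$. Impose $D(u,v)$ for all $u<v$ in $S$.

A total scenario that satisfies these constraints and separates $x$ from $y$ has more classes than $S$. It therefore costs at least $b$. Breaking all ties of $S$, with $x$ and $y$ in either order, gives a linear order of cost exactly $b$. (When $D$ is $<$, this order extends $P$, because $S$ is feasible.) Minimising over the other variables within $\mathcal K$ now gives Lemma 4(a).

□

**Lemma 6** *If $\Delta(\Gamma)$ is nontrivial and has property (c), then $\Gamma$ is $\boxtimes$-monotone or* VSAT($\Gamma$) *is NP-hard.*

**Proof**
The set $\Delta_{\mathcal K}$ contains $\mathsf{CNO}$. By Proposition 3(b), we may assume that its relations are closed under $\cap$. If $P,Q$ are feasible for $f\in\Gamma$, then so is $R=E(P)\cap E(Q)=P\boxtimes Q$.

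Suppose that $f(P)<f(R)$, and impose the congruences of $R$. By (R2), some flat scenario containing $R$ costs less than $f(R)$. Choose an inclusion-minimal one, $S$, and impose $\mathsf{CNO}$ on every pair outside $S$. Choose $(x,y)\in S\setminus R$, and minimise over the other variables within $\mathcal K$. The result has value $f(S)$ on $\mathsf{CG}$ and $f(R)$ on $\mathsf{CNO}$. Lemma 4(a) applies.

□

### 4.4 The Complete Classification

**Theorem 2** *Let $\Gamma$ be a finite set of cost functions of any arity.*

1. *If $\Gamma$ is CG-optimal, or monotone for one of $\cap,\sqcap,\boxtimes$, then* VSAT($\Gamma$) *is polynomial.*
2. *If $\Gamma$ is linearisable, then* VSAT($\Gamma$) *is the same problem as its restriction to total scenarios, which is classified by Proposition 4.*
3. *In all other cases,* VSAT($\Gamma$) *is NP-complete.*

*In particular,* VSAT($\Gamma$) *is always polynomial or NP-complete. The same holds if regions are required to be convex polygons.*

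**Proof**
Part 1 is Theorem 1. For part 2, a linear extension of a scenario induces a linear extension on the arguments of each term, so it does not increase the cost.

For part 3, apply Proposition 2 to $\Delta(\Gamma)$. If this set is trivial, then the optimal scenarios of each function that is not identically infinite include the constant one, so $\Gamma$ is CG-optimal. If it is hard, Proposition 1 gives NP-hardness. The remaining cases are Lemmas 2, 5 and 6.

The last statement follows from Lemma 1.

□

For binary languages the temporal case can be made explicit. Call a binary language *order-optimal* if, for each of its functions $f$,

- both $f(\mathsf{CGPP})$ and $f(\mathsf{CGPP}^{-1})$ are at most $f(\mathsf{CNO})$, and
- each of these two values is either infinite or the minimum of $f$.

**Theorem 3** *For a finite set $\Gamma$ of binary cost functions,* VSAT($\Gamma$) *is polynomial if $\Gamma$ is CG-optimal, $\cap$-monotone, $\sqcap$-monotone or order-optimal. Otherwise it is NP-complete.*

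**Proof**
An order-optimal language is linearisable. Over total scenarios, feasibility of each term is a conjunction of constraints $\le$, $\ge$ and $\not\equiv$. Take the strongly connected components of the inequalities as classes, and order them topologically. This scenario ties only pairs that every feasible total scenario ties, so it is feasible if any scenario is. Each of its terms is then either necessarily tied or at its minimum. Hence it is optimal.

A binary $\boxtimes$-monotone language is $\sqcap$-monotone, since both meets send two different types to $\mathsf{CNO}$ and $\sqcap$ is idempotent. By Theorem 2, it remains to consider a linearisable language that is neither CG-optimal nor order-optimal. We work over total scenarios.

Some function has a nonempty optimal relation $D$ without $\mathsf{CG}$. Suppose first that some function has different finite values on the two strict types. Then $<$ is expressible, either from $D$ directly or by optimising that function subject to $D$. Lemma 4(b) applies.

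Otherwise, up to exchanging its arguments, some $f\in\Gamma$ has
$$f(\mathsf{CG})=a<b=f(\mathsf{CGPP})<\infty,\qquad f(\mathsf{CGPP}^{-1})\in\{b,\infty\}.$$
The function $\min_z(f(x,z)+f(y,z))$ equals $2a$ if $x\equiv y$, and $a+b$ otherwise. Lemma 4(a) applies.

□

Suppose in particular that one subclass of MC-4 supplies hard constraints, and another supplies soft constraints whose violation costs $1$. The problem is polynomial if the two subclasses fit one row of Table 1, and NP-complete otherwise.

| Class | Hard relations | Soft relations |
|---|---|---|
| CG-optimal | those containing $\mathsf{CG}$ ($M_{72}$) | those containing $\mathsf{CG}$ |
| $\cap$-monotone | those that contain $\mathsf{CNO}$ if they contain both strict types ($M_{99}$) | the universal relation, and those containing $\mathsf{CNO}$ but not $\mathsf{CG}$ |
| $\sqcap$-monotone | the basic relations, and those containing $\mathsf{CNO}$ | those containing $\mathsf{CNO}$ |
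| order-optimal | those that contain both strict types if they contain $\mathsf{CNO}$ ($M_{81}$) | those containing both strict types |

Table 1: The tractable combinations of hard and soft relations. The empty relation is allowed in every entry.

Without soft constraints the third row is contained in the second, and we recover Cristani's theorem.

## 5. A Faster Algorithm for the Full Algebra

We now consider an ordinary MC-4 network on a set $V$ of $n$ variables. After checking loops and intersecting repeated constraints, each ordered pair of distinct variables has one label $\lambda(x,y)$, and $\lambda(y,x)$ is its converse. A *solution* is a scenario satisfying all labels.

Logarithms are to base two, and $[n]=\{1,\dots,n\}$. We assume that $n$ is sufficiently large, and put

$$w=2^{\lceil\sqrt{\log n}\,\rceil},\qquad N=\lfloor n^{n/5}\rfloor .$$

Thus $\log n\le w=n^{o(1)}$. We use the following result.

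**Proposition 5** (Chan & Williams, 2016) *There is a constant $\eta>0$ with the following property. Given two lists of at most $N$ subsets of a set of size at most $c\log N$, where $2\le c\le\log N$, one can decide deterministically in time $O(N^{2-\eta/\log c})$ whether some set of the first list is disjoint from some set of the second.*

### 5.1 Levels and Width

Let $G$ be the graph on $V$ whose edges are the pairs with $\mathsf{CNO}\notin\lambda(x,y)$. A *level map* is an integer-valued function $h$ on a subset of $V$. Write $x\le_h y$ if $G$ has a walk from $x$ to $y$, possibly of length zero, that stays in this subset and along which $h$ does not decrease. This is a scenario.

We say that $h$ *fits* a scenario $P$ if $x\equiv y$ in $P$ implies $h(x)=h(y)$, and $x<y$ in $P$ implies $h(x)<h(y)$.

**Lemma 7** *If $P$ is an inclusion-minimal solution and $h$ fits $P$, then $\le_h$ equals $P$.*

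**Proof**
The ends of an edge $xy$ are comparable in $P$, so $h(x)\le h(y)$ implies $x\le y$ in $P$. Hence $\le_h$ is contained in $P$.

A pair that is incomparable under $\le_h$ is not an edge, so its label admits $\mathsf{CNO}$. Now let $x\le_h y$. If $h(x)=h(y)$, the walk can be reversed, and the pair has type $\mathsf{CG}$ in both scenarios. Otherwise it has type $\mathsf{CGPP}$ in both. Thus $\le_h$ is a solution, and minimality gives equality.

□

Chains and antichains below refer to the strict order $<$ on the variables. In particular, every class is an antichain.

**Lemma 8** *Every scenario $P$ on $V$ has at least one of the following properties.*

*(W) Some fitting map $h:V\to[n]$ sends at least $n/2$ variables into a set of at most $n/w$ levels.*

*(N) There are a fitting map $h:V\to[n]$, a partition $V=L\cup U$ with all levels of $L$ below all levels of $U$, and a set $Y\subseteq V$, such that each of $Y\cap L$ and $Y\cap U$ has at least $n/5$ elements and is covered by at most $w$ chains.*

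**Proof**
While the remaining variables contain an antichain of size at least $w$, remove it together with all variables equivalent to its members. Each removed set is an antichain. Let $X$ be their union and $Y=V\setminus X$. A chain in $X$ has at most $n/w$ elements. By Dilworth's theorem (1950), $Y$ is covered by fewer than $w$ chains.

Suppose that $|X|\ge n/2$. Let $d(v)$ be the largest size of a chain of $X$ all of whose elements are at most $v$. Give $v$ the key $(d(v),0)$ if $v\in X$, and the key $(d(v),|\{u:u\le v\}|)$ otherwise. Equivalent variables have equal keys.

If $u<v$, then the key of $u$ is lexicographically smaller than that of $v$. Indeed, for $v\in X$ we have $d(u)<d(v)$, and for $v\notin X$ we have $d(u)\le d(v)$ and a smaller second component. Replacing keys by their ranks gives a fitting map with at most $n/w$ values on $X$. This is (W).

Otherwise $|Y|>n/2$. Take a fitting map that puts different classes on different levels. Each level contains fewer than $w$ variables of $Y$. Let $L$ be the shortest initial union of levels with $|Y\cap L|\ge n/5$, and let $U=V\setminus L$. Then $|Y\cap U|>n/2-n/5-w\ge n/5$. This is (N).

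□

The maps in (W) can be enumerated by choosing the set of levels, the set of variables, and then the values. This produces at most

$$4^n\,n^n\,w^{-n/2}\tag{1}$$

candidates. It remains to deal with (N).

### 5.2 The Interaction between the Two Parts

Fix a partition $V=L\cup U$. For level maps $\sigma:L\to[n]$ and $\tau:U\to[n]$, define two subsets of $L\times U$:

$$A_\sigma=\{(s,b):\ s\le_\sigma a\text{ for some }a\in L\text{ adjacent to }b\text{ in }G\},$$

$$B_\tau=\{(s,b):\ b\le_\tau t\text{ for some }t\in U\text{ with }\mathsf{CGPP}\notin\lambda(s,t)\}.$$

**Lemma 9** *Let $h$ equal $\sigma$ on $L$ and $n+\tau$ on $U$. Then $\le_h$ is a solution if and only if $\le_\sigma$ and $\le_\tau$ solve the subnetworks on $L$ and $U$, and $A_\sigma\cap B_\tau=\varnothing$.*

**Proof**
A nondecreasing walk never passes from $U$ to $L$. Hence $\le_h$ restricts to $\le_\sigma$ and $\le_\tau$, and each pair $(s,t)\in L\times U$ has type $\mathsf{CGPP}$ or $\mathsf{CNO}$. In the second case it is not an edge, so its label is satisfied. A violation is therefore a nondecreasing walk from $s$ to $t$ with $\mathsf{CGPP}\notin\lambda(s,t)$.

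If $b$ is the first vertex of such a walk in $U$, then $(s,b)\in A_\sigma\cap B_\tau$. Conversely, any common pair yields such a walk.

□

A subset of $L\times U$ is a *Ferrers relation* if it has the form $\{(s,b):p(s)\le q(b)\}$ for integer-valued functions $p,q$. By sorting, with $L$ first among ties, it can be represented by a linear order of $V$ in which $s$ precedes $b$ exactly when $(s,b)$ is in the relation.

Fix also $Y\subseteq V$ and $X=V\setminus Y$. Let $A^0\subseteq A_\sigma$ consist of the pairs for which the walk from $s$ to $a$ can be taken inside $X$. Define $B^0\subseteq B_\tau$ in the same way, using the walk from $b$ to $t$. Both sets depend only on the levels of the variables in $X$.

**Lemma 10** *If $Y\cap L$ is covered by at most $w$ chains of $\le_\sigma$, then*
$$A_\sigma=A^0\cup A^1\cup\dots\cup A^w,$$
*where $A^1,\dots,A^w$ are Ferrers relations computable in polynomial time. The corresponding statement holds for $B_\tau$.*

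**Proof**
A minimum chain cover is found by bipartite matching. For its $i$-th chain $z_1<\dots<z_r$, put

$$p(s)=\min\{j:s\le_\sigma z_j\},\qquad q(b)=\max\{j:(z_j,b)\in A_\sigma\},$$

with values $r+1$ and $0$ respectively when the sets are empty. Let $A^i=\{(s,b):p(s)\le q(b)\}$. Transitivity gives $A^i\subseteq A_\sigma$. If a walk witnessing $(s,b)\in A_\sigma$ visits $z_j$, then $p(s)\le j\le q(b)$. Every witnessing walk either visits one of the chains or stays in $X$. Unused indices receive the empty relation.

For $B_\tau$, use the condition
$$\min\{j:b\le_\tau z_j\}\le\max\{j:(s,z_j)\in B_\tau\}.$$
Negating both sides shows that it defines a Ferrers relation, and the same argument applies.

□

### 5.3 Disjointness of Ferrers Relations

A Ferrers relation may contain quadratically many pairs. A short hint lets us test disjointness on much smaller sets.

**Lemma 11** *For $1\le m\le n$ there is a family of at most $(m+1)^{\lceil 2n/m\rceil}$ hints with the following property. Each hint defines polynomial-time maps $\alpha,\beta$ from represented Ferrers relations to sets of size $O(n(m+\log n))$, in a universe of size $n^{O(1)}$. Two Ferrers relations $A,B$ are disjoint if and only if $\alpha(A)\cap\beta(B)=\varnothing$ for some hint.*

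**Proof**
Reverse the order representing $B$. We obtain bijections $\pi,\rho:V\to[n]$ with

$$A=\{(s,b):\pi(s)<\pi(b)\},\qquad B=\{(s,b):\rho(b)<\rho(s)\}.$$

Regard these orders as two queues of $n$ items. Consider any merge of the queues, cut into consecutive groups of $m$ items, the last possibly shorter. A *hint* records how many items of each group come from the first queue. This gives the stated number of hints.

A hint determines nondecreasing maps $u,v$ on $[n]$, which give the group of each position in the first and second queue. Each map takes any value at most $m$ times. Consider these conditions:

(i) $u(\pi(b))\le v(\rho(b))$ for all $b\in U$;

(ii) $v(\rho(s))\le u(\pi(s))$ for all $s\in L$;

(iii) the sets $\{(s,b)\in A:u(\pi(s))=u(\pi(b))\}$ and $\{(s,b)\in B:v(\rho(s))=v(\rho(b))\}$ are disjoint.

Suppose that they hold and that $(s,b)\in A\cap B$. Then

$$u(\pi(s))\le u(\pi(b))\le v(\rho(b))\le v(\rho(s))\le u(\pi(s)).$$

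All four values are equal, contrary to (iii). Thus the conditions imply disjointness.

Conversely, suppose that $A\cap B=\varnothing$. Merge the queues greedily, subject to two rules: each $b\in U$ leaves the first queue before it leaves the second, and each $s\in L$ leaves the second before it leaves the first. If one queue is empty, the other is never blocked. If both are blocked, their heads are some $s\in L$ and some $b\in U$ respectively, each still present in the other queue. Then $\pi(s)<\pi(b)$ and $\rho(b)<\rho(s)$, which is impossible. The merge therefore finishes. Its hint satisfies (i) and (ii), and (iii) holds because $A$ and $B$ are disjoint.

It remains to encode the conditions. The sets in (iii) have at most $nm$ elements each, and each depends on only one of the two relations. Conditions (i) and (ii) are $n$ comparisons between an integer known from $A$ and an integer known from $B$.

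For these we use the standard prefix encoding. For binary numbers of equal length, $i>j$ holds exactly when there is a string $z$ such that $z1$ is a prefix of $i$ and $z0$ is a prefix of $j$. Hence $i\le j$ is the disjointness of two sets of $O(\log n)$ strings. Tag these strings with the variable concerned, and add them to the sets of (iii).

□

**Lemma 12** *Suppose that we are given two lists of at most $N$ items, each item being a $w$-tuple of Ferrers relations on $L\times U$. In deterministic time $N^2\,2^{-\Omega(n\sqrt{\log n})}$ we can decide whether there is an item in each list such that their unions are disjoint.*

**Proof**
The unions are disjoint when all $w^2$ pairs of their members are. Apply Lemma 11 with $m=w^3$, using a separate hint and a separate copy of the universe for each pair of indices. The number of combined hints is at most

$$(w^3+1)^{2n/w+w^2}=2^{O(n)}.$$

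For each combined hint we must find a disjoint pair in two lists of sets. These sets have size at most $nw^6$ and lie in a universe of size $M=n^{O(1)}$.

We next reduce the universe to size $d=nw^{13}$. Take a universal family of $n^{O(1)}$ hash functions into $[d]$ (Carter & Wegman, 1979), so that any two distinct elements collide under at most a $1/d$ fraction of the functions. For disjoint sets $S,T$ from the two lists, the average number of colliding pairs in $S\times T$ is at most

$$(nw^6)^2/d=n/w.$$

Choose a function $H$ with at most this many collisions, and let $Z$ be the elements of $S$ involved in them. Then $|Z|\le n/w$ and

$$Z\cap T=\varnothing,\qquad H(S\setminus Z)\cap H(T)=\varnothing.\tag{2}$$

Conversely, (2) implies $S\cap T=\varnothing$ for any $H$ and $Z$.

Enumerate all $H$ and all sets $Z$ of size at most $n/w$. Since $w\ge\log n$, there are at most $n^{O(1)}(M+1)^{n/w}=2^{O(n)}$ choices. For each, discard the sets $T$ that meet $Z$, and apply Proposition 5 to the sets $H(S\setminus Z)$ and $H(T)$.

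We may take $c=w^{13}$, because $w^{13}\le n\le\log N$. The total time is

$$2^{O(n)}N^{2-\eta/(13\log w)}.$$

Since $\log N=\Theta(n\log n)$ and $\log w=\Theta(\sqrt{\log n})$, this is the claimed bound.

□

### 5.4 The Algorithm

> ALGORITHM MC4-CONSISTENCY
>
> **INPUT:** An MC-4 network on $n$ variables.
>
> **OUTPUT:** Whether the network can be satisfied by plane regions.
>
> 1. For each map $h:V\to[n]$ that sends at least $n/2$ variables into at most $n/w$ levels, accept if $\le_h$ is a solution.
> 2. Enumerate the partitions $V=L\cup U$ and $V=X\cup Y$ with $|Y\cap L|,|Y\cap U|\ge n/5$, and the maps $X\to[n]$. For each choice:
>    - (a) Compute $A^0$ and $B^0$.
>    - (b) List the maps $\sigma:L\to[n]$ agreeing with the chosen levels such that $\le_\sigma$ solves the subnetwork on $L$, the set $Y\cap L$ is covered by at most $w$ chains, and $A_\sigma\cap B^0=\varnothing$.
>    - (c) List the maps $\tau:U\to[n]$ in the same way, requiring $A^0\cap B_\tau=\varnothing$.
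>    - (d) Replace each map by its $w$ Ferrers relations from Lemma 10. Cut both lists into blocks of $N$ items, the last possibly shorter. Apply Lemma 12 to each pair of blocks, and accept if it succeeds.
> 3. Reject.

**Theorem 4** *There is a constant $\varepsilon>0$ such that* MSAT(MC-4) *on $n$ variables can be decided deterministically in time and space*

$$O\!\left(\left(n/2^{\varepsilon\sqrt{\log n}}\right)^{n}\right).$$

**Proof**
For listed maps $\sigma$ and $\tau$, Steps 2(b) and 2(c) exclude every intersection involving $A^0$ or $B^0$. By Lemma 10, Step 2(d) therefore succeeds exactly when some listed pair has $A_\sigma\cap B_\tau=\varnothing$. Lemmas 9 and 1 show that every acceptance is correct.

If the network is satisfiable, take an inclusion-minimal solution $P$ and apply Lemma 8. By Lemma 7, the resulting map $h$ generates $P$. In case (W), Step 1 accepts. In case (N), the restrictions of $h$ to $L$ and $U$ generate the restrictions of $P$, and raising all levels of $U$ by $n$ does not change $\le_h$. By Lemma 9, both restrictions are listed for the appropriate choice in Step 2, and Step 2(d) accepts.

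By (1), Step 1 takes time $n^n2^{-\Omega(n\sqrt{\log n})}$.

Step 2 has at most $4^n$ pairs of partitions, and $n^{|X|}$ maps on $X$ for each. The two lists are drawn from $n^{|Y\cap L|}$ and $n^{|Y\cap U|}$ candidates, and both numbers are at least $N$. Constructing the lists thus takes time $n^{|Y|+O(1)}/N$, and there are at most $4n^{|Y|}/N^2$ pairs of blocks. By Lemma 12, each pair of partitions costs

$$n^{|X|}\cdot n^{|Y|}\,2^{-\Omega(n\sqrt{\log n})}=n^n\,2^{-\Omega(n\sqrt{\log n})}.$$

The factor $4^n$ is absorbed in this bound. The space used is at most the running time.

□

## 6. Conclusions

We have classified all finite cost languages over spatial congruence, of every arity. A language that is neither CG-optimal, nor monotone for one of three meets, nor linearisable has an NP-complete problem. The linearisable languages inherit the classification for linear time. We have also reduced the time needed for ordinary MC-4 networks to $n^n2^{-\Omega(n\sqrt{\log n})}$. Both proofs work with preorders, so both results apply to partially ordered time as well.

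The algorithm does not handle costs or relations of higher arity, and its space is superexponential. We do not know whether MSAT(MC-4) can be solved in time $n^{cn}$ for some $c<1$. Our method also does not extend directly to RCC-5 or RCC-8. There, an overlap derived in one part of a network can force a new inclusion in the other, so the decomposition of Lemma 9 is no longer available.
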